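# Approximate Policy Iteration Bounds: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** Scherrer (2014) bounded the loss of several approximate Policy Iteration schemes for discounted Markov Decision Processes. His theorem on Conservative Policy Iteration (CPI) is proved by unrolling the iterations into products of operators and expanding these over all subsets of iterations. We give a proof that unrolls nothing. Each greedy error is treated as a reward, and we subtract the optimal value of that reward from the iterate. The monotonicity argument for *exact* Policy Iteration then applies. The result is also stronger: the concentrability constant $C^{(1,0)}$ is replaced by one that is never larger, and that can equal 1 when $C^{(1,0)}$ is infinite. The same comparison step gives short proofs of the bounds for the non-stationary schemes PSDP$_\infty$ and NSPI($m$).

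## 1 Introduction

Let $(\mathcal S,\mathcal A,P,r,\gamma)$ be a Markov Decision Process (MDP) with a measurable state space, finitely many actions, a reward $r:\mathcal S\to[-R_{\max},R_{\max}]$ and a discount factor $\gamma\in(0,1)$. Put $V_{\max}=R_{\max}/(1-\gamma)$. Functions on $\mathcal S$ are bounded and measurable, and are compared pointwise. We write $\nu f$ for the integral of $f$ against a distribution $\nu$.

A stationary policy $\pi$, possibly stochastic, has a transition kernel $P_\pi$ and a Bellman operator $T_\pi v=r+\gamma P_\pi v$, whose fixed point is its value $v_\pi$. Its occupancy measure from $\nu$ is
$$d_{\pi,\nu}=(1-\gamma)\,\nu(I-\gamma P_\pi)^{-1}\ \ge\ (1-\gamma)\nu .$$
The operator $Tv=\max_\pi T_\pi v$ has fixed point $v_*=v_{\pi_*}$, where $\pi_*$ is a deterministic optimal policy.

We need two textbook facts (Puterman, 1994).

**(F1)** If $F$ is a monotone max-norm contraction with fixed point $v$, then $Fu\ge u$ implies $v\ge u$. Indeed, $u\le Fu\le F^2u\le\cdots\to v$.

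**(F2)** Any function $e$, used as a reward, has an optimal value $w$ and a deterministic stationary optimal policy $\rho$:
$$w=e+\gamma P_\rho w\ \ge\ e+\gamma P_\pi w\qquad\text{for all }\pi .$$
Here $w$ is the fixed point of the contraction $f\mapsto e+\gamma\max_\pi P_\pi f$, and $\rho$ picks a maximizing action.

Our aim is to derive the guarantees of Scherrer (2014), above all his Theorem 1, from these facts alone. Section 2 recalls the algorithms, Section 3 states the bounds, and Section 4 relates the argument to earlier work. Appendix A contains the whole proof of the main theorem, and Appendix B treats the remaining schemes. Appendix C, which the proofs do not use, shows why some entries of the original summary table need correcting.

## 2 Algorithms

At iteration $k\ge1$, each scheme holds a function $v_{k-1}$ and receives a deterministic policy $\pi'_k$ that is approximately greedy for it. The *greedy error* is
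$$e_k=Tv_{k-1}-T_{\pi'_k}v_{k-1}\ \ge\ 0 .$$

**CPI/CPI($\alpha$).** CPI (Kakade and Langford, 2002) starts from any stationary policy $\pi_0$ and uses stepsizes $\alpha_k\in[0,1]$:
$$\pi_k=(1-\alpha_k)\pi_{k-1}+\alpha_k\pi'_k,\qquad v_k=v_{\pi_k}.\tag{1}$$
Its errors satisfy $d_{\pi_{k-1},\nu}\,e_k\le\epsilon_k$. CPI($\alpha$) takes $\alpha_k=\alpha$.

The adaptive version, as specified by Scherrer (2013), continues while an advantage estimate $\hat A_k$ exceeds $2\epsilon/3$, where $\epsilon$ bounds all the $\epsilon_k$. It takes $\alpha_k=(1-\gamma)(\hat A_k-\epsilon/3)/(4\gamma V_{\max})$. Thus, until it stops,
$$\alpha_k\ge\frac{(1-\gamma)\epsilon}{12\gamma V_{\max}}.\tag{2}$$
We use (2) only to count iterations.

**API/API($\alpha$).** API($\alpha$) is the update (1) with $\alpha_k=\alpha$ and $\nu e_k\le\epsilon_k$. Approximate Policy Iteration (API; Bertsekas and Tsitsiklis, 1996) is the case $\alpha=1$.

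**PSDP$_\infty$.** This is Scherrer's infinite-horizon form of the algorithm of Bagnell et al. (2003). It sets $v_0=r$, $\pi_k=\pi'_k$ and $v_k=T_{\pi_k}v_{k-1}$, with $\nu e_k\le\epsilon_k$. The output is any policy whose first $k$ decisions follow $\pi_k,\dots,\pi_1$.

**NSPI($m$).** This scheme (Scherrer and Lesner, 2012) starts from deterministic policies $\pi_0,\dots,\pi_{1-m}$ and sets $\pi_k=\pi'_k$, with $\nu e_k\le\epsilon_k$. The output cycles through $\pi_k,\dots,\pi_{k-m+1}$. Its value $v_k$ is the fixed point of
$$F_k=T_{\pi_k}T_{\pi_{k-1}}\cdots T_{\pi_{k-m+1}} .$$
NSPI(1) is API.

## 3 Analysis

The *loss* of a policy $\pi$ is $\mu(v_*-v_\pi)$, for a distribution $\mu$ that may differ from $\nu$. The following constants measure the mismatch.

**Definition 1.** Let $c(i)$, $c_{\pi_*}(i)$, $C_{\pi_*}$ and $C_\Pi$ be the least numbers in $[1,\infty]$ such that, for all deterministic stationary policies $\rho,\rho_1,\dots,\rho_i$,
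$$\mu P_{\rho_1}\cdots P_{\rho_i}\le c(i)\nu,\qquad \mu P_{\pi_*}^i\le c_{\pi_*}(i)\nu,\qquad d_{\pi_*,\mu}\le C_{\pi_*}\nu,\qquad d_{\rho,\mu}\le C_\Pi\,\nu .$$
Set
$$C^{(1,n)}=(1-\gamma)\sum_{i\ge0}\gamma^ic(i+n),\qquad C^{(1)}_{\pi_*}=(1-\gamma)\sum_{i\ge0}\gamma^ic_{\pi_*}(i),$$
$$C^{(2,m,n)}=(1-\gamma)(1-\gamma^m)\sum_{i,j\ge0}\gamma^{i+jm}c(i+jm+n).$$

A bound with an infinite constant is read as vacuous. All these constants except $C_\Pi$ are those of Scherrer (2014). Since $d_{\rho,\mu}=(1-\gamma)\sum_i\gamma^i\mu P_\rho^i$, we have
$$C_{\pi_*}\le C_\Pi\le C^{(1,0)}.$$
The second gap can be infinite. On the one-action chain $0\to1\to2\to\cdots$ started at $0$, with $\nu(i)=(1-\gamma)\gamma^i$, we have $C_\Pi=1$ and $C^{(1,0)}=\infty$.

**Theorem 1.** *Let $V$ be any constant with $v_*-v_{\pi_0}\le V$. For all $k$ and all stepsizes in $[0,1]$, CPI satisfies*
$$\mu(v_*-v_{\pi_k})\ \le\ \frac{C_\Pi}{(1-\gamma)^2}\sum_{i=1}^k\alpha_i\epsilon_i+V\exp\Big(-(1-\gamma)\sum_{i=1}^k\alpha_i\Big).$$
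*For API and API($\alpha$), the same holds with $1-\gamma$ in place of $(1-\gamma)^2$.*

Bounding $C_\Pi$ by $C^{(1,0)}$ gives Theorem 1 of Scherrer (2014). The minus sign in the exponent is missing from his statement but present in his proof. That proof starts from $V=V_{\max}$, which is valid for nonnegative rewards. With signed rewards the initial loss can be $2\gamma V_{\max}$, and $V=2V_{\max}$ is always valid.

**Corollary 1.** *Suppose $\epsilon_i\le\epsilon$ for all $i$, with $0<\epsilon<V$. At the first iteration $k$ with $\sum_{i\le k}\alpha_i\ge\frac{\log(V/\epsilon)}{1-\gamma}$, CPI and CPI($\alpha$) satisfy*
$$\mu(v_*-v_{\pi_k})\le\Big(\frac{C_\Pi\,(1+\log(V/\epsilon))}{(1-\gamma)^3}+1\Big)\epsilon .$$
*For API and API($\alpha$), the exponent 3 becomes 2. With a constant stepsize, $k=\big\lceil\frac{\log(V/\epsilon)}{\alpha(1-\gamma)}\big\rceil$. Adaptive CPI reaches this iteration, or stops, within $\big\lceil\frac{12\gamma V_{\max}\log(V/\epsilon)}{(1-\gamma)^2\epsilon}\big\rceil$ steps.*

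**Theorem 2.** *Suppose $\epsilon_i\le\epsilon$ for all $i$. After $k$ iterations, the loss of NSPI($m$) is at most $\frac{B\epsilon}{1-\gamma}+2\gamma^kV_{\max}$, where $B$ is any of*
$$\frac{C^{(2,m,0)}}{1-\gamma^m},\qquad \Big\lceil\frac km\Big\rceil C^{(1,0)},\qquad C^{(1)}_{\pi_*}+\frac{\gamma^mC^{(2,m,m)}}{1-\gamma^m},\qquad kC_{\pi_*}+\Big\lceil\frac km\Big\rceil\gamma^mC^{(1,m)} .$$
*The same holds for PSDP$_\infty$ with $B=C^{(1)}_{\pi_*}$ or $B=kC_{\pi_*}$.*

Let $\epsilon\le V_{\max}$ and $\ell=\log(2V_{\max}/\epsilon)$. The remainder $2\gamma^kV_{\max}$ is at most $\epsilon$ for $k=\lceil\ell/(1-\gamma)\rceil$. Together with Corollary 1, this gives Table 1.

| Algorithm | Loss | Iterations $k$ | Policies stored |
|---|---|---|---|
| API | $C^{(2,1,0)}\frac{\epsilon}{(1-\gamma)^2}$ or $C_\Pi\frac{\epsilon\ell}{(1-\gamma)^2}$ | $\frac{\ell}{1-\gamma}$ | $1$ |
| API($\alpha$) | $C_\Pi\frac{\epsilon\ell}{(1-\gamma)^2}$ | $\frac{\ell}{\alpha(1-\gamma)}$ | $k$ |
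| CPI($\alpha$) | $C_\Pi\frac{\epsilon\ell}{(1-\gamma)^3}$ | $\frac{\ell}{\alpha(1-\gamma)}$ | $k$ |
| CPI | $C_\Pi\frac{\epsilon\ell}{(1-\gamma)^3}$ | $\frac{V_{\max}\ell}{(1-\gamma)^2\epsilon}$ | $k$ |
| PSDP$_\infty$ | $C^{(1)}_{\pi_*}\frac{\epsilon}{1-\gamma}$ or $C_{\pi_*}\frac{\epsilon\ell}{(1-\gamma)^2}$ | $\frac{\ell}{1-\gamma}$ | $k$ |
| NSPI($m$) | $B\frac{\epsilon}{1-\gamma}$, for each $B$ of Theorem 2 | $\frac{\ell}{1-\gamma}$ | $m$ |

*Table 1. The guarantees, up to absolute constants.*

Scherrer's table also quotes the $C_{\pi_*}$ guarantee of Kakade and Langford (2002) for the policy at which CPI stops. He does not reprove it there, and neither do we. Apart from that row and the use of $C_\Pi$, the tables differ where his table departs from his derivations. We follow the derivations.

- His Corollaries 2 and 3, on CPI($\alpha$) and API($\alpha$), contain the logarithm, but his table omits it. Appendix C shows that it cannot be dropped uniformly in $\alpha$. Our iteration count for CPI is likewise that of his Corollary 1.
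- For NSPI($m$), the ratio $k/m$ is rounded up, as in his proof, and the second bound needs no factor $1/(1-\gamma^m)$.
- His last row for NSPI($m$) displays $C^{(2,m,0)}$, and Appendix C shows that it is false in that form. It should display $C^{(2,m,m)}$. The corrected row follows from Theorem 2, because $C^{(1,m)}\le C^{(2,m,m)}/(1-\gamma^m)$.

## 4 Discussion, Summary and Future Work

The earlier proof of Theorem 1 (Scherrer, 2013, 2014) extends the error propagation method of Munos (2003). It follows each error through all later iterations, which produces products of the operators $(1-\alpha_j)I+\alpha_j\gamma P_{\pi_*}$ applied to a resolvent. These are expanded over subsets of iterations, each term is bounded by some $c(i)$, and a fourfold sum is recombined.

Our proof charges each error once, at its optimal value $w$. Since $\gamma P_\pi w\le w$ for *every* policy, later iterations cannot increase this charge, so there is nothing to follow. Concentrability enters only in the last line, for one deterministic stationary policy per error. This is why $C_\Pi$ suffices.

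Several ingredients have precedents.

- With no errors, Appendix A reduces to the argument of Bhandari and Russo (2021) for exact conservative steps.
- Shifting by a *constant* to absorb max-norm errors is classical (Bertsekas and Tsitsiklis, 1996). Nanda and Chen (2026) use such shifts for smoothed Policy Iteration.
- De Farias and Van Roy (2003) restore a Bellman inequality by subtracting a Lyapunov function, in approximate linear programming. Kumar et al. (2020) accumulate errors through a Bellman recursion.
- Xie and Jiang (2020) use constants of the type $C_\Pi$ for Bellman-error minimization. They contrast them, on a chain example, with the per-step constants in analyses of API.
- Appendix B uses the rotation of a periodic policy from Scherrer and Lesner (2012). Its final summation is a shortened form of that in Scherrer (2014), so the simplification there is more modest.

Our contribution is to use the optimal value of the greedy error as the shift. We are not aware of an earlier proof of Theorem 1 along these lines, or of its form with $C_\Pi$. Whether the same device simplifies the multiple-step greedy analysis of Efroni et al. (2018) is left for future work.

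## Appendix A. Proof for the Conservative Schemes

**Proof of Theorem 1.** Let $w_k$ and $\rho_k$ be the optimal value and policy that (F2) gives for the reward $e_k\ge0$. For every policy $\pi$,
$$\gamma P_\pi w_k\ \le\ e_k+\gamma P_\pi w_k\ \le\ w_k.\tag{3}$$
Put $W_k=\sum_{i\le k}\alpha_iw_i$ and $\delta_k=V\prod_{i\le k}\big(1-(1-\gamma)\alpha_i\big)$. We show by induction that
$$v_k\ \ge\ v_*-\delta_k-W_k.\tag{4}$$
For $k=0$ this is the assumption on $V$. For $k\ge1$, let
$$u=(1-\alpha_k)v_{k-1}+\alpha_kTv_{k-1}.$$

We have $u\ge v_{k-1}$, because $Tv_{k-1}\ge T_{\pi_{k-1}}v_{k-1}=v_{k-1}$. By (1), it follows that $T_{\pi_k}u\ge T_{\pi_k}v_{k-1}=u-\alpha_ke_k$. So by (3),
$$T_{\pi_k}(u-\alpha_kw_k)\ \ge\ u-\alpha_k(e_k+\gamma P_{\pi_k}w_k)\ \ge\ u-\alpha_kw_k ,$$
and (F1) gives $v_k\ge u-\alpha_kw_k$.

Next, the induction hypothesis and (3) give
$$Tv_{k-1}\ \ge\ T_{\pi_*}(v_*-\delta_{k-1}-W_{k-1})\ \ge\ v_*-\gamma\delta_{k-1}-W_{k-1}.$$
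Averaging this with the induction hypothesis, with weights $\alpha_k$ and $1-\alpha_k$, yields $u\ge v_*-\delta_k-W_{k-1}$. This proves (4).

Now integrate (4) against $\mu$. We have $\delta_k\le V\exp(-(1-\gamma)\sum_{i\le k}\alpha_i)$ and
$$\mu w_i=\frac{d_{\rho_i,\mu}\,e_i}{1-\gamma}\le\frac{C_\Pi}{1-\gamma}\,\nu e_i .$$
For API and API($\alpha$), $\nu e_i\le\epsilon_i$. For CPI, $\nu e_i\le\epsilon_i/(1-\gamma)$, since $d_{\pi_{i-1},\nu}\ge(1-\gamma)\nu$. ∎

**Proof of Corollary 1.** At the stated iteration, the exponential term of Theorem 1 is at most $\epsilon$, and
$$\sum_{i\le k}\alpha_i\le\frac{\log(V/\epsilon)}{1-\gamma}+1\le\frac{1+\log(V/\epsilon)}{1-\gamma}.$$
The iteration counts follow from $\alpha_i=\alpha$ and from (2). ∎

## Appendix B. Proof for the Non-Stationary Schemes

We prove Theorem 2.

**NSPI($m$).** Let $\Gamma_k=\gamma^mP_{\pi_k}\cdots P_{\pi_{k-m+1}}$ be the linear part of $F_k$. Let $g_k=\sum_{j\ge0}\Gamma_k^je_k$, so that $g_k=e_k+\Gamma_kg_k$. Put $u=Tv_{k-1}$. Since $F_kT_{\pi_{k-m}}=T_{\pi_k}F_{k-1}$,
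$$F_ku\ \ge\ F_kT_{\pi_{k-m}}v_{k-1}=T_{\pi_k}v_{k-1}=u-e_k .$$
Hence $F_k(u-g_k)\ge u-g_k$, and (F1) gives
$$v_k\ge Tv_{k-1}-g_k.\tag{5}$$
It follows that $v_*-v_k\le\gamma P_{\pi_*}(v_*-v_{k-1})+g_k$, and so
$$\mu(v_*-v_k)\le\gamma^k\|v_*-v_0\|_\infty+\sum_{i=0}^{k-1}\sum_{j\ge0}\mu(\gamma P_{\pi_*})^i\,\Gamma_{k-i}^j\,e_{k-i}.\tag{6}$$
The first term is at most $2\gamma^kV_{\max}$.

The term $(i,j)$ of the sum is at most $\gamma^tc(t)\epsilon$, where $t=i+jm$. Each $t$ occurs at most $\lceil k/m\rceil$ times, because it determines $i$ modulo $m$. Let $q\in\{0,1\}$. Summing either over $(i,j)$ or over $t$, the terms with $j\ge q$ total at most
$$\frac{\gamma^{qm}\epsilon}{1-\gamma}\,\min\Big\{\frac{C^{(2,m,qm)}}{1-\gamma^m},\ \Big\lceil\frac km\Big\rceil C^{(1,qm)}\Big\}.\tag{7}$$
Also, $\mu(\gamma P_{\pi_*})^i$ is bounded both by $\gamma^ic_{\pi_*}(i)\nu$ and by $d_{\pi_*,\mu}/(1-\gamma)$. So the terms with $j=0$ total at most
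$$\frac{\epsilon}{1-\gamma}\,\min\big\{C^{(1)}_{\pi_*},\ kC_{\pi_*}\big\}.\tag{8}$$
The first two values of $B$ come from (7) with $q=0$. The last two come from adding (8) to (7) with $q=1$.

**PSDP$_\infty$.** Here (5) holds by definition with $g_k=e_k$. Thus (6) holds with only the terms $j=0$, and (8) bounds them. Finally, $\|v_*-r\|_\infty\le V_{\max}$, and any policy beginning with $\pi_k,\dots,\pi_1$ has value at least $v_k-\gamma^kV_{\max}$. ∎

## Appendix C. Counterexamples for the Original Table

Both examples are deterministic, with $\gamma=\frac12$. They have an absorbing state $\top$ with reward $0$ and an absorbing state $\bot$ with reward $-1$. Other rewards are $0$ unless stated.

**The last row for NSPI($m$).** As printed, this row bounds the loss by a constant times
$$\Big(C_{\pi_*}+\frac{\gamma^mC^{(2,m,0)}}{m(1-\gamma^m)}\Big)\frac{\epsilon\log(1/\epsilon)}{(1-\gamma)^2}.$$
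Take $m\ge2$ and $\epsilon=4^{-m}$. From the initial state $y_0$, one may go to $\top$ or enter a path $y_1\to\cdots\to y_m$. From $y_m$, one may go to $\top$ or $\bot$. Let $\pi_*$ choose $\top$ in both places.

Let $\nu$ give mass $\epsilon$ to $y_m$, mass $\frac1{5m}$ to each of $y_1,\dots,y_{m-1}$, and mass at least $\frac15$ to each of $y_0,\top,\bot$. Then $C_{\pi_*}\le5$, $c(m)=4^m$, and $c(t)\le5m$ for $t\ne m$. Hence $C^{(2,m,0)}=O(2^m)$, and the printed bound is $O(\epsilon\log\frac1\epsilon)$.

Let all policies equal $\pi_*$ except the last, which chooses $y_1$ and $\bot$. Its greedy error is the indicator of $y_m$, so it is admissible. The output uses this policy at times $0$ and $m$, and loses $2^{-m}=\sqrt\epsilon$. This contradicts the printed bound for large $m$.

**The logarithm for API($\alpha$) and CPI($\alpha$).** Take $L\ge2$ and $\eta=2^{-L-1}$. Start at $x_0$ on a chain $x_0\to\cdots\to x_{L-1}\to\top$. At $x_i$, one may instead enter a branch $y_{i,i+1}\to\cdots\to y_{i,L}$. From $y_{i,L}$ one goes to $\top$ or to a state $z_i$, and from $z_i$ to $\top$ or $\bot$. Set $r(y_{i,i+1})=-(L-1-i)2^{i-L}\in[-1,0]$. Discounted to time $0$, entering branch $i$ costs $(L-1-i)\eta$, and ending in $\bot$ costs a further $\eta$.

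Let $\nu$ give mass $\eta$ to each $z_i$ and mass $\frac1{4(t+1)^3}$ to each $x_t$ and $y_{i,t}$. Split the remaining mass, which exceeds $\frac13$, equally between $\top$ and $\bot$. Then $c(L+1)=2^{L+1}$, and $c(t)=O((t+1)^3)$ otherwise. So $C^{(1,0)}=O(1)$ uniformly in $L$.

First run the update (1) with $\alpha=1$ for $k\ge L$ iterations. Until the last $L$ of them, keep the optimal policy that follows the chain and chooses $\top$ wherever possible. Then, for $i=L-1,\dots,0$ in turn, let the new policy lead from $x_i$ through $z_i$ to $\bot$. Elsewhere let it be exactly greedy, choosing $\top$ wherever possible.

Under the previous policy, both actions at $x_i$ cost $(L-1-i)\eta$, and both actions at $y_{i,L}$ have the same value. So the greedy error is the indicator of $z_i$. The previous policy $\pi$ never enters $z_i$, so this error has mean at most $\eta$ under both $\nu$ and $d_{\pi,\nu}$. The final loss is $L\eta$.

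For a fixed sequence $(\pi'_j)_{j\le k}$, the errors and the loss are continuous in $\alpha$. For $\alpha<1$ close enough to $1$, the errors are therefore at most $\epsilon=2\eta$, while the loss is at least $L\eta/2=\frac14\epsilon\log_2\frac1\epsilon$.
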